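# Bulk universality for sample covariance matrices of irreducible distributions with $2+\varepsilon$ moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sample covariance matrix of $N$ independent copies of a random vector in $\mathbb R^n$, with $N$ proportional to $n$. We assume that the one-dimensional marginals have uniformly bounded $2+\varepsilon$ moments and that the distribution is irreducible in a quantitative sense. For the latter it suffices that every one-dimensional marginal exceed a fixed positive constant in absolute value with probability at least $2/3$. We prove that, at a uniformly chosen energy in any compact bulk interval, the local eigenvalue statistics converge to the $\mathrm{Sine}_1$ process. No independence of coordinates and no concentration of the norm or of quadratic forms is assumed, and the global spectrum need not follow the Marchenko–Pastur law. The result covers multivariate Student distributions, well-conditioned Gaussian mixtures, and whitened polynomial features of fixed degree of log-concave vectors. The proof develops the rank-one update method of Srivastava and Vershynin with a complex, matrix-valued barrier.

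## 1. Introduction

### 1.1. The spectrum of a sample covariance matrix

Let $X_1,\dots,X_N$ be independent copies of a random vector $X$ in $\mathbb R^n$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of
$$\Sigma_N=\frac1N\sum_{i=1}^N X_iX_i^T .$$
How much of the Gaussian theory of this matrix survives when we only have bounds on the marginals of $X$?

Srivastava and Vershynin [21] showed that, for isotropic $X$, a sample of size $O(n)$ controls $\lambda_1$ under the weak regularity assumption
$$\sup_{|u|=1}\mathbb E|\langle X,u\rangle|^{2+\varepsilon}\le C_0. \tag{WR}$$
For $\lambda_n$ they used tail bounds on projections of all ranks. Tikhomirov [23] later proved that (WR) and a bound on $|X|$ suffice. Thus one-dimensional marginals tell us roughly where the spectrum lies.

Finer results have needed more. Bulk universality is known for independent coordinates under moment or decay assumptions [12, 18, 22], and for Wigner matrices with $2+\varepsilon$ moments [1]. For dependent coordinates, concentration of quadratic forms $X^TBX$ gives the Bai–Yin limits [9], local laws [13, 16, 18] and the Tracy–Widom law [10]. A weak form of this concentration is necessary for the Marchenko–Pastur law to hold for all marginals of proportional dimension [24]. It does not follow from (WR).

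We show that bulk universality does not require it.

### 1.2. Sampling from irreducible distributions

Some assumption must keep $\Sigma_N$ from splitting into blocks. We call $X$ *irreducible* if, for some integer $1\le d=d(n)=o(n)$,
$$\mathbb E\,|\langle X,u\rangle|\,|PX|\ge c_0\sqrt d \tag{IR}$$
for all unit vectors $u$ and all orthogonal projections $P$ of rank $d$. For $d=1$ this says that $X$ is not concentrated near a union of two hyperplanes. In particular, (IR) follows from
$$\inf_{|u|=1}\mathbb P\{|\langle X,u\rangle|\ge c\}\ge 2/3. \tag{1.1}$$

We write $\mathrm{Sine}_1$ for the bulk limit of the Gaussian orthogonal ensemble (GOE), normalized to have intensity one.

**Theorem 1.1.** *Let $X=X^{(n)}$ satisfy (WR) and (IR), with $\varepsilon,C_0,c_0>0$ independent of $n$, and let $n/N\to y\in(0,\infty)$. Suppose that the expected empirical spectral distribution of $\Sigma_N$ converges weakly to $\nu$.*

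(i) *There are a nonempty open set $\mathcal U\subset(0,\infty)$ and a positive real-analytic function $\rho$ on $\mathcal U$ such that $\nu=\nu(\{0\})\delta_0+\rho\mathbf 1_{\mathcal U}\,dx$.*

(ii) *Let $E$ be uniform on a compact interval $J\subset\mathcal U$ of positive length, and independent of the sample. Then*
$$\sum_j\delta_{n\rho(E)(\lambda_j-E)}\longrightarrow \mathrm{Sine}_1$$
*in distribution, for the vague topology.*

**Remark.** Since $\mathbb E\operatorname{tr}\Sigma_N=O(n)$, every subsequence has a further subsequence along which $\nu$ exists. The vector $X$ need not be centered or isotropic.

### 1.3. Eigenvalue gaps

Let $(\mathsf g_1,\mathsf g_2,\dots)$ be the consecutive gaps of $\mathrm{Sine}_1$ seen from a typical point. Thus $\mathsf g_1$ has the Gaudin–Mehta law.

**Corollary 1.2 (Gaps).** *Under the assumptions of Theorem 1.1, for every bounded continuous $O:\mathbb R^m\to\mathbb R$,*
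$$\frac1{n\nu(J)}\sum_{j:\,\lambda_j\in J}O\Big(\big(n\rho(\lambda_j)(\lambda_{j+l}-\lambda_{j+l-1})\big)_{l\le m}\Big)\longrightarrow\mathbb E\,O(\mathsf g_1,\dots,\mathsf g_m)$$
*in probability. Even without assuming that $\nu$ exists, for every $a>0$ and $f\in C[0,1]$,*
$$\frac1n\sum_{j\le n-2:\,\lambda_j>a}\Big[f\Big(\frac{\lambda_{j+1}-\lambda_j}{\lambda_{j+2}-\lambda_j}\Big)-\mathbb E f\Big(\frac{\mathsf g_1}{\mathsf g_1+\mathsf g_2}\Big)\Big]\longrightarrow0$$
*in probability, where $0/0=0$.*

### 1.4. Sampling from mixtures and polynomial features

Conditions (WR) and (1.1) hold for the standard multivariate Student distribution with a fixed number of degrees of freedom greater than two. They also hold for every mixture of centered Gaussians with covariances between $cI$ and $CI$, whatever the number of components. In these examples $|X|^2/n$ need not concentrate.

Next, let the coordinates of $X$ be orthonormal polynomials of bounded degree in a log-concave random vector. Each marginal is again such a polynomial, so (WR) and (1.1) follow from the Carbery–Wright inequalities [8]. This includes isotropic log-concave vectors and tensor products of a fixed number of independent ones.

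Finally, if $X$ is any vector satisfying (WR) and $g$ is an independent standard Gaussian vector, then the theorem applies to $X+\delta g$ for each fixed $\delta>0$.

### 1.5. Sampling from product distributions

Let $X$ have independent centered coordinates with unit variances and bounded $2+\varepsilon$ moments. Rosenthal's inequality gives (WR), and hence $\mathbb E|\langle X,u\rangle|\ge c$. Treating the diagonal and off-diagonal parts of $P$ separately gives $\mathbb E\big||PX|^2-d\big|=o(d)$. So (IR) holds for a large constant $d$, also for discrete coordinates.

### 1.6. The role of the assumptions

Irreducibility cannot be dropped. Let $X$ equal $(\sqrt2g,0)$ or $(0,\sqrt2g)$ with equal probabilities, where $g$ is standard Gaussian in $\mathbb R^{n/2}$. This vector is isotropic and satisfies (WR). But $\Sigma_N$ consists of two Wishart blocks, whose eigenvalues do not repel each other.

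Theorem 1.1 averages over the energy. We make no claim about the local statistics at a prescribed energy or at the edges.

### 1.7. The argument: a matrix-valued barrier

In [21], which randomizes the method of [5], one adds the vectors one at a time and moves a real barrier so that the Stieltjes transform stays constant. Our barrier is a complex matrix. The quantity kept nearly constant is the *function* $x\mapsto x^TGx/N$, where $G$ is the resolvent, viewed as an element of $L_p$ for the law of $X$.

By (WR), for some $p>1$, each update changes this function by $O(1/j)$, where $j$ is essentially the number of remaining steps. Since $\sum j^{-p}<\infty$, the fluctuations stay small down to the microscopic scale.

We then show that a fresh sample has conditionally Gaussian overlaps with the eigenvectors near $E$. The error in Stein's identity for $X$ takes, approximately, only $e^{o(n)}$ values, and typical eigenvectors are nearly orthogonal to all of them. Gaussian integration by parts in one last update yields the loop equations of the GOE. These determine $\mathrm{Sine}_1$ by a theorem of Bourgade and Huang [7].

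Several ingredients have precedents.

- Our self-consistent equation extends the one for Gaussian mixtures [6]. Its stability proof adapts the polar decomposition of [2].
- Resolvents and their products are followed along characteristics in [11, 20].
- Lemma 4.3 is a quantum ergodicity argument; compare [3].
- Lemma 4.5 uses the Gaussian shift proof of the dual Sudakov inequality, as does [15]. A different entropy argument for Gaussian eigenvectors appears in [4].
- The limiting update is that of the bead process [17].

### 1.8. Organization of the paper

Section 2 studies the self-consistent equation. Section 3 proves the local law and Theorem 1.1(i). Section 4 treats the eigenvectors. Section 5 proves Theorem 1.1(ii) and Corollary 1.2.

## 2. The self-consistent equation

We may assume $\varepsilon\le1$. Put $p=1+\varepsilon/4$ and $p'=p/(p-1)$. Throughout, $n$ is large, and constants $C,c>0$ do not depend on $n$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{S_m}$ for Schatten norms, and $\|\cdot\|_m$ for the norm in $L_m(\mu)$, where $\mu$ is the law of $X$. For a matrix $H$ and a complex function $a$, set
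$$\langle H\rangle=\frac{\operatorname{tr}H}N,\qquad [H](x)=\frac{x^THx}N,\qquad t(x)=\frac{|x|^2}N,\qquad B_a=\mathbb E\,a(X)XX^T .$$
Hölder's inequality, the singular value decomposition and (WR) give
$$\langle B_aH\rangle=\int a[H]\,d\mu,\qquad \|B_a\|\le C\|a\|_{p'},\qquad \|[H]\|_p\le C\|H\|_{S_1}/N. \tag{2.1}$$

We use (IR) in the following form. If $Y,Y'\succeq0$ are real, have trace one, and $\|Y\|\le1/d$, then
$$\mathbb P\{X^TYX\ge c,\ X^TY'X\ge c\}\ge c. \tag{2.2}$$
Indeed, $Y$ is an average of matrices $P/d$, and $Y'$ is an average of matrices $uu^T$. By concavity, $\mathbb E(X^TYX)^{1/2}(X^TY'X)^{1/2}\ge c_0$. Both factors are bounded in $L_{2p}$, so (2.2) follows from Hölder's inequality.

The resolvent of $\Sigma_N$ at $z=E+i\eta$ will be compared with a complex symmetric solution of
$$M=(B_r-z)^{-1},\qquad r=\frac1{1+[M]}. \tag{2.3}$$
Given a solution, put
$$\ell=-\operatorname{Im}r=|r|^2\operatorname{Im}[M],\qquad v=|r|\operatorname{Im}[M],\qquad L=\eta I+B_\ell .$$
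Then
$$\operatorname{Im}M=ML\overline M,\qquad \frac nN+z\langle M\rangle=1-\int r\,d\mu . \tag{2.4}$$
Call the solution *$D$-regular* if $\|M\|\le D$ and $\operatorname{Im}M\succeq I/D$. For such a solution with $\eta\ge0$, and with constants depending on $D$,
$$|z|\le C,\qquad \operatorname{Im}[M]\asymp t,\qquad |r|\asymp\frac1{1+t},\qquad B_\ell\asymp L\asymp I. \tag{2.5}$$
The lower bound on $B_\ell$ follows from (2.2) with $Y=I/n$.

**Proposition 2.1 (A priori bounds).** *For $\eta>0$, equation (2.3) has a solution with*
$$\operatorname{Im}M\succ0,\qquad |r|\le|z|/\eta,\qquad \|M\|_{S_2}\le C(1+|z|^{-2})\sqrt N .$$
*If $\delta\le|z|\le1/\delta$, $\operatorname{Im}\langle M\rangle\ge\delta$ and $n\ge n_0(z,\delta)$, then it is $D$-regular, with $D$ depending on $\delta$ but not on $\eta$.*

**Proposition 2.2 (Stability).** *Let $M$ be a $D$-regular solution with $\eta\ge0$. Then, with $C$ depending on $D$:*

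(i) *$\|H\|\le C\|H-sMB_{r^2[H]}M\|$ for all matrices $H$ and all $s\in[0,1]$.*

(ii) *If $\|H\|\le1$ and $\|H-MB_{|r|^2[H]}\overline M\|\le\delta\le1$, then $\|H-\sigma\operatorname{Im}M\|\le C(\eta+\delta^{1/p'})$ for some $\sigma\in\mathbb C$.*

**Remark.** The right side of (2.3) is a bounded holomorphic function of $(M,z)$ on a ball of radius $c(D)$ about a regular solution. By (i) and the implicit function theorem, a $D$-regular solution at $z_0$, $\operatorname{Im}z_0\ge0$, extends to an analytic family of $2D$-regular solutions on a disc about $z_0$. The radius of this disc depends on $D$ but not on $n$ or $z_0$.

*Proof of Proposition 2.1.* Consider the compact convex set of symmetric $M$ with $\|M\|\le1/\eta$, $\operatorname{Im}M\succeq0$ and $\operatorname{Im}(zM)\succeq0$. On it we have $|r|\le|z|/\eta$, $\operatorname{Im}r\le0$ and $\operatorname{Im}(r/z)\le0$. So the right side of (2.3) maps it to itself, and Brouwer's theorem gives a solution.

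By (2.4), the symmetric kernel $|r(x)|\,|x^TMx'|^2\,|r(x')|/N$ maps $v$ to a function that is at most $v$. By Schur's test it has norm at most one on $L_2(\mu)$. Testing on the constant function gives
$$\|A^{1/2}MA^{1/2}\|_{S_2}^2\le N,\qquad A=B_{|r|}.$$
By Cauchy–Schwarz, $B_r=A^{1/2}UA^{1/2}$ with $\|U\|\le1$. Let $P$ be the spectral projection of $A$ onto $[0,1]$. From $zM=B_rM-I$ we obtain
$$M=YA^{1/2}M-P/z,\qquad Y=z^{-1}PA^{1/2}U+(I-P)A^{-1/2},$$
and $\|Y\|\le1+|z|^{-1}$. Substituting the transpose of this identity into its right side proves the bound on $\|M\|_{S_2}$.

Now impose the additional assumptions. Then $\|[M]\|_p\le C$. The matrix $\operatorname{Im}M/\operatorname{tr}\operatorname{Im}M$ has norm at most $1/(N\eta\delta)\le1/d$, so (2.2) gives $L\succeq cI$. Hence $\|M\|\le C$ and $\operatorname{Im}[M](x)\ge c|Mx|^2/N$.

Put $b=\|M^{-1}\|$. It follows that $|[M]|^2\le Ct\operatorname{Im}[M]$ and $|[M]|\le Cb\operatorname{Im}[M]$. Distinguishing whether $|[M]|\le1/2$, we find $|r|\le2+C\min(t,b)$. Thus
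$$b\le|z|+C\|r\|_{p'}\le C+Cb^{1-1/p'} .$$
So $b\le C$, and (2.4) gives $\operatorname{Im}M\succeq cI$. ∎

Stability rests on the next lemma, in which $(\cdot,\cdot)$ is the inner product of $L_2(\mu)$.

**Lemma 2.3 (Spectral gap).** *For a $D$-regular solution with $\eta\ge0$, there is a real positive semidefinite operator $\mathcal F$ on $L_2(\mu)$ such that, for $\widetilde M\in\{M,\overline M\}$,*
$$|\langle MB_{|r|f}\widetilde MB_{|r|g}\rangle|^2\le(f,\mathcal Ff)(g,\mathcal Fg),\qquad (f,\mathcal Ff)\le\|f\|_2^2-c\operatorname{dist}(f,\mathbb Cv)^2 .$$

*Proof.* The matrix $U=L^{1/2}ML^{1/2}$ equals $(A-iI)^{-1}$ for a real symmetric $A$. So $U$ is normal, $|U|$ is real, and $|U|^2=\operatorname{Im}U$. Put $V=|U|^{1/2}L^{-1/2}$ and $\Theta=V^TV$. Then
$$\Theta\asymp I,\qquad \Theta L\Theta=\operatorname{Im}M,\qquad M=V^TOV$$
with $O$ unitary. Let $\mathcal F$ have kernel $|r(x)|(x^T\Theta x')^2|r(x')|/N$. Since $(f,\mathcal Ff)=\|VB_{|r|f}V^T\|_{S_2}^2/N$, the first inequality is Cauchy–Schwarz.

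For the second we may ignore $x=0$, where $v$ and the kernel vanish. Consider the Markov kernel
$$\mathsf T(x,dx')\ \propto\ (x^T\Theta x')^2\ell(x')\,\mu(dx').$$
It is reversible for $\pi=\ell\,[\Theta B_\ell\Theta]\,\mu$, and $cv^2\mu\le\pi\le v^2\mu$. Also $(v\phi,\mathcal Fv\phi)=(\phi,\mathsf T\phi)_\pi$. So it suffices to show that $\mathsf T$ has spectral gap at least $c$.

By (2.2), $\mathsf T(x,\cdot)\ge c\mu$ on a set $\mathcal A_x\subset\{c\le t\le C\}$ of measure at least $c$. Hence the density of $\mathsf T^2(x,\cdot)$ at $x''$ is at least $c\,\ell(x'')\,x''^TY_xx''$, where $Y_x=\Theta B_{\mathbf 1_{\mathcal A_x}}\Theta/N$. This matrix has trace at least $c$ and norm at most $C/N$.

By (2.2) again, any two of these densities both exceed $c$ on a set of measure at least $c$. Thus $\mathsf T^2$ contracts oscillations by a factor $1-c$. For a reversible kernel this implies the spectral gap. ∎

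*Proof of Proposition 2.2.* (ii) The function $f=|r|[H]$ is bounded. Pairing the hypothesis with $B_{|r|\bar f}$ gives $\|f\|_2^2\le(f,\mathcal Ff)+C\delta$. Hence $\|f-\sigma v\|_2\le C\sqrt\delta$ for some $|\sigma|\le C$, and so $\|f-\sigma v\|_{p'}\le C\delta^{1/p'}$. By (2.1), $H=\sigma MB_\ell\overline M+O(\delta^{1/p'})$. Now use (2.4).

(i) We claim that
$$\operatorname{Re}\langle MB_{rf}MB_{r\bar f}\rangle\le(1-c)\|f\|_2^2. \tag{2.6}$$
Otherwise there is a sequence of examples with $\|f\|_2=1$ in which the left side tends to one. Put $\omega=r/|r|$. By Lemma 2.3, in $L_2$,
$$\omega f=\alpha v+o(1),\qquad \omega\bar f=\alpha'v+o(1)$$
for scalars $\alpha,\alpha'$. Define $\vartheta$ by $\vartheta^2=\alpha\alpha'/|\alpha\alpha'|$. Then $\omega^2v=\vartheta^2v+o(1)$, and
$$\operatorname{Re}\vartheta^2\langle MB_\ell MB_\ell\rangle=\|v\|_2^2+o(1)\ge\langle MB_\ell\overline MB_\ell\rangle+o(1).$$
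For complex symmetric $Y$ one has $\langle Y\overline Y\rangle-\operatorname{Re}\langle Y^2\rangle=2\langle(\operatorname{Im}Y)^2\rangle$. Taking $Y=\vartheta B_\ell^{1/2}MB_\ell^{1/2}$ shows that $\|\operatorname{Im}(\vartheta M)\|_{S_2}=o(\sqrt N)$. So $\operatorname{Im}(\vartheta[M])\to0$ in $L_1$.

The set $\{c\le t\le C\}$ has measure at least $c$, and on it $\omega=\pm\vartheta+o(1)$ in measure. Thus $\operatorname{Im}(r[M])\to0$ in measure on this set. But $\operatorname{Im}(r[M])=\ell\ge c$ there. This contradiction proves (2.6).

Let $Y=H-sMB_{r^2[H]}M$ and $f=r[H]$. Pairing $Y$ with $B_{r\bar f}$ and using (2.6) gives $\|f\|_2\le C\|Y\|$. Since $\|f\|_\infty\le C\|H\|$,
$$\|H\|\le\|Y\|+C\|f\|_{p'}\le\|Y\|+C\|Y\|^{2/p'}\|H\|^{1-2/p'} ,$$
which implies (i). ∎

## 3. The local law

Write $S=\Sigma_N$ and $G(z)=(S-z)^{-1}$. Let $\mu^+$ be the sum of $\mu$ and the standard Gaussian measure; the latter is included to keep track of traces. Define
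$$\mathcal B=\Big\{\int a(x)xx^T\,d\mu^+:\ \|a\|_{L_{p'}(\mu^+)}\le1\Big\},\qquad \|H\|_*=\|[H]\|_{L_p(\mu^+)}=\sup_{B\in\mathcal B}|\langle HB\rangle| .$$
The set $\mathcal B$ is bounded in operator norm. It contains $I$ and every $B_a$ with $|a|\le1$. As in (2.1), $\|H\|_*\le C\|H\|_{S_1}/N$.

**Theorem 3.1 (Local law).** *Fix $D$. Uniformly over $D$-regular solutions $M$ at points $z=E+iK/N$, we have $\|G(z)-M\|_*\to0$ in probability, as first $n\to\infty$ and then $K\to\infty$.*

We use the martingale inequality
$$\mathbb E\max_k\Big\|\sum_{l\le k}\xi_l\Big\|^m\le C\sum_l\mathbb E\|\xi_l\|^m . \tag{3.1}$$
It holds for martingale differences in $L_p$ with $m=p$, and in $S_4$ with $m=2$, by the uniform smoothness of these spaces [19].

### 3.1. Rank-one updates

Suppose that $G$ is symmetric and $-\operatorname{Im}G^{-1}\succeq\tau I$. Then $\|G\|\le1/\tau$ and $|Gx|^2\le x^T(\operatorname{Im}G)x/\tau$ for real $x$. By the Sherman–Morrison formula, adding $xx^T/N$ to $G^{-1}$ subtracts from $G$ the matrix
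$$\Delta=\frac RN\,Gxx^TG,\qquad R=\frac1{1+[G](x)},\qquad \|\Delta\|_{S_1}=\frac{|R|\,|Gx|^2}N\le\frac1\tau . \tag{3.2}$$
If also $\operatorname{Re}G^{-1}\succeq-CI$, then $\operatorname{Re}[G]\ge-(C/\tau)\operatorname{Im}[G]$. Hence
$$|R|\le C(1+1/\tau). \tag{3.3}$$

Given a solution of (2.3), put
$$S_k=\frac1N\sum_{i\le k}X_iX_i^T,\qquad G_k=\Big(S_k+\frac{N-k}NB_r-z\Big)^{-1},$$
$$\tau_k=\eta+\frac{N-k}N,\qquad j_k=N\tau_k,\qquad e_k=\|G_k-M\|_* .$$
Thus $G_0=M$ and $G_N=G(z)$. We assume that $N\eta\ge1$, $|r|\le C$, $|z|\le C$ and $-\operatorname{Im}G_k^{-1}\succeq c\tau_kI$. This covers regular solutions with $N\eta\ge1$. It also covers the solutions of Proposition 2.1 at a fixed $z$, with constants depending on $z$.

Let $\mathbb E_k$ denote conditioning on $X_1,\dots,X_k$. When discussing one step, we write $\tau=\tau_k$, $j=j_k$ and
$$G'=(G_k^{-1}-B_r/N)^{-1},\qquad R=\frac1{1+[G']},\qquad e=[G'-M].$$

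**Lemma 3.2 (One step).** *Suppose $e_k\le1$.*

(i) *The matrices $G_k,G',G_{k+1}$ have operator norm at most $C/\tau$ and squared $S_2$ norm at most $CN/\tau$. Their differences have $S_1$ norm at most $C/\tau$, and $\|G'-G_k\|\le C/(j\tau)$.*

(ii) *We have $\mathbb E_kG_{k+1}-G_k=N^{-1}G'B_{rRe}G'+\mathcal E$, where $\|\mathcal E\|_{S_1}\le C/(j\tau)$.*

(iii) *For every function $a$, $N^{-1}\|G'B_{Ra}G'\|_{S_1}\le C\|a\|_1/\tau$.*

*Proof.* We have $\|G_k\|_{S_2}^2\le CN\operatorname{Im}\langle G_k\rangle/\tau\le CN/\tau$. Part (i) now follows from $G'-G_k=G'B_rG_k/N$ and (3.2). For (ii), use $\mathbb E_kG_{k+1}-G'=-G'B_RG'/N$ and $r-R=rRe$. The remainder is $\mathcal E=G'B_r(G_k-G')/N$. Part (iii) follows by integrating the bound in (3.2). ∎

In particular,
$$\|\mathbb E_kG_{k+1}-G_k\|_{S_1}\le C(e_k+1/j)/\tau. \tag{3.4}$$
Let $\mathcal M_k=\sum_{l<k}\mathbf 1_{\{e_l\le1\}}(G_{l+1}-\mathbb E_lG_{l+1})$ and $\alpha=1/(2p')$. The increments have $\|\cdot\|_*$ at most $C/j_l$. Applying (3.1) on dyadic ranges of $j_k$ gives, for $b\ge1$,
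$$\mathbb P\{\|\mathcal M_k\|_*>j_k^{-\alpha}\text{ for some }k\text{ with }j_k\ge b\}\le Cb^{-(p-1)/2}. \tag{3.5}$$
Stop when $e_k$ first exceeds one, and combine (3.4), (3.5) and Gronwall's inequality. For fixed $\delta>0$, with probability tending to one,
$$\max_{k:\,\tau_k\ge\delta}e_k\le C_\delta N^{-\alpha}. \tag{3.6}$$

*Proof of Theorem 1.1(i).* Put $q(z)=y\int(\lambda-z)^{-1}\,d\nu(\lambda)$. By (3.6), the solutions of Proposition 2.1 satisfy $\langle M\rangle\to q(z)$ at each fixed $z$. Hence $|q(z)|\le C(1+|z|^{-2})$, and $\nu$ is absolutely continuous on $(0,\infty)$. Its density vanishes almost everywhere outside
$$\mathcal U=\{E>0:\ \limsup_{\eta\downarrow0}\operatorname{Im}q(E+i\eta)>0\}.$$

Let $E_0\in\mathcal U$. Proposition 2.1 gives one value of $D$ for which there are $D$-regular solutions at $E_0+i\eta$ for arbitrarily small fixed $\eta$ and large $n$. The remark after Proposition 2.2 then gives an analytic family $M(z)$ of regular solutions on a fixed disc about $E_0$.

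By (3.6) and Vitali's theorem, $\langle M(z)\rangle$ converges on this disc to an analytic continuation of $q$ with positive imaginary part. So $\mathcal U$ is open, and $\rho=\operatorname{Im}q/(\pi y)$ is positive and analytic on it.

Finally, the solution at $z=i$ is regular. If $\nu=\delta_0$, then (2.4) at this point would give $\int\ell\,d\mu\to0$, contrary to (2.5). So $\mathcal U\ne\varnothing$. ∎

### 3.2. Products of resolvents

**Lemma 3.3 (Macroscopic scale).** *Let $M$ be $D$-regular, fix $\delta>0$, and let $G=G_k$ with $\tau_k\ge\delta$. Uniformly over deterministic $\|B\|\le1$, and with $C$ independent of $\delta$,*
$$\|\mathbb EG-M\|=o(1),\qquad \|\mathbb E\,GBG\|\le C+o(1),\qquad \mathbb E\|GBG-\mathbb E\,GBG\|_*=o(1).$$
*If $k=N$ and $\langle B\operatorname{Im}M\rangle=O(\eta)$, then also $\eta\|\mathbb E\,GB\overline G\|\le C\eta^{1/p'}+o(1)$. The first assertion remains true if the vectors with $t(X_i)>T_n$ are deleted, where $T_n\to\infty$.*

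*Proof.* Let a tilde denote either no change or complex conjugation. Put $H=\mathbb E\,GB\widetilde G$ and $s=k/N$. Changing one sample changes $GB\widetilde G$ by $O_\delta(1)$ in $S_1$. So (3.1), applied to the Doob martingale, gives $\mathbb E\|GB\widetilde G-H\|_*\to0$.

Let $G^\circ$ be $G$ with $X_1$ deleted, and let $R=1/(1+[G^\circ](X_1))$. Then $X_1^TG=RX_1^TG^\circ$. By (3.2) and (3.3), the variables
$$R-r(X_1),\qquad R\widetilde R\,[G^\circ B\widetilde G^\circ](X_1)-(r\widetilde r[H])(X_1)$$
are bounded. They tend to zero in probability by (3.6) and the preceding paragraph.

If $\xi$ is either variable and $Y$ is a bounded matrix independent of $X_1$, then $\|\mathbb E\,\xi X_1X_1^TY\|\to0$ by Hölder's inequality. Also, by (3.2) and (3.3), replacing $G$ by $G^\circ$ changes $\mathbb EG$ and $H$ by $O_\delta(1/N)$ in operator norm. Exchangeability and (3.2) therefore give
$$\mathbb E\,S_kG=sB_r\,\mathbb EG+o(1),\qquad \mathbb E\,S_kGB\widetilde G=sB_rH-sB_{r\widetilde r[H]}\,\mathbb E\widetilde G+o(1).$$
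Since $G^{-1}=M^{-1}+S_k-sB_r$, we conclude that
$$\mathbb EG=M+o(1),\qquad H=M\big(B+sB_{r\widetilde r[H]}\big)\widetilde M+o(1).$$

Without conjugation, Proposition 2.2(i) bounds $H$. With conjugation and $k=N$, use $\eta G\overline G=\operatorname{Im}G$. It gives $\eta\|H\|\le C$ and $\eta\langle H\rangle=\langle B\operatorname{Im}M\rangle+o(1)$. Apply Proposition 2.2(ii) to $\eta H/C$, and take traces to bound $\sigma$.

The deletion removes $o(N)$ vectors in expectation, so it changes $G$ by $o(1)$ in $\|\cdot\|_*$, in probability. The proof of the first assertion then applies with $R\mathbf 1_{\{t(X_1)\le T_n\}}$ in place of $R$. ∎

**Lemma 3.4 (Finite partitions).** *For each $\delta>0$ there is a partition of $\mathbb R^n$ into at most $C_\delta$ cells, whose conditional expectation $\Pi$ under $\mu$ satisfies*
$$\|B_{a-\Pi a}\|_{S_2}\le\delta\sqrt N\,\|a\|_\infty\qquad\text{for all }a.$$
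*Moreover, $\mathcal B$ has a $\delta\sqrt N$-net in $S_2$ with at most $C_\delta$ elements.*

*Proof.* The quadratic form $\|B_f\|_{S_2}^2/N$ has kernel $\langle x,x'\rangle^2/N$, which is bounded in $L_p(\mu\otimes\mu)$. Truncate it at a large constant, with a small $L_1$ error. The weak regularity lemma [14] approximates a bounded kernel, in the $L_\infty\to L_1$ norm, by a step kernel with a bounded number of cells. The step kernel annihilates $a-\Pi a$, which proves the first claim.

The same argument applies to $\mu^+$. In the definition of $\mathcal B$, the part $|a|>T$ contributes a matrix of bounded operator norm and of $S_1$ norm at most $N\|t\mathbf 1_{\{|a|>T\}}\|_{L_p(\mu^+)}$. By (WR), this is an arbitrarily small multiple of $N$ for large $T$. For the bounded part, discretize the values of $\Pi a$. ∎

### 3.3. Control of the drift

*Proof of Theorem 3.1.* We follow $G_k$ together with the bilinear form
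$$\beta_k(B,B')=\langle G_kBG_kB'\rangle,\qquad \kappa_k=\tau_k\sup_{B,B'\in\mathcal B}|\beta_k(B,B')| .$$
Replacing $G_k$ by $G'$ changes $\kappa_k$ by $O(1/j)$ when $e_k\le1$.

We choose, in this order, $T$ large, $\kappa_*$ small, $e_*$ small, $T'$ large, $\delta$ small and $K$ large. Put $k_0=\lfloor(1-\delta)N\rfloor$. Lemma 3.3 and the finite net of Lemma 3.4 give $\kappa_{k_0}\le C\delta$ with probability tending to one. Stop at the first $k\ge k_0$ with $e_k>e_*$ or $\kappa_k>\kappa_*$. The estimates below concern the steps taken before stopping.

*Step 1: the drift of $G_k$.* We have $\|e\|_p\le e_k+C/j$. On the set $|e|\le T\|e\|_p$ the function $R$ is bounded, so $|rRe|\le CT\|e\|_p$. The integral of $|e|$ over the complement is at most $T^{1-p}\|e\|_p$. Use the definition of $\kappa_k$ on the first set and Lemma 3.2(iii) on the second:
$$\|\mathbb E_kG_{k+1}-G_k\|_*\le\frac Cj\Big(T(\kappa_*+1/j)+T^{1-p}\Big)\|e\|_p+\frac C{j^2}\le\frac{\alpha e_k}{4j}+\frac C{j^2}.$$
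On the good events of (3.5) and (3.6), this gives
$$e_k\le C_\delta j_k^{-\alpha}+\frac\alpha4\sum_{k_0\le l<k}\frac{e_l}{j_l}.$$
By induction,
$$e_k\le2C_\delta j_k^{-\alpha}. \tag{3.7}$$

*Step 2: the drift of $\beta_k$.* Expand $\beta_{k+1}-\beta_k$ in $G_{k+1}-G_k$. By (3.4), the linear terms have conditional mean at most $C(e_k+1/j)/(j\tau)$ in modulus. By Lemma 3.2(i), the quadratic term equals
$$N^{-1}\big(R^2\,[G'BG']\,[G'B'G']\big)(X_{k+1})+O\big(1/(j^2\tau)\big).$$
The function $f=\tau R[G'BG']$ is bounded, by (3.2). Also $|R|\le C$ outside a set of measure $C\|e\|_1$. Hence $\|f\|_2^2\le C(\kappa_k^p+e_k+1/j)$. Altogether,
$$|\mathbb E_k\beta_{k+1}-\beta_k|\le\frac C{j\tau}\big(\kappa_*^p+e_*+1/K\big)\qquad\text{on }\mathcal B\times\mathcal B. \tag{3.8}$$

*Step 3: the fluctuations of $\beta_k$.* Write $G'-G_{k+1}=b\,uu^T$, with $u\in\mathbb C^n$, $|u|=1$ and $|b|\le C/\tau$. The part of $\beta_{k+1}$ that depends on $X_{k+1}$ is
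$$-\frac bN\,(Bu)^T(G'+G_{k+1})(B'u).$$
Let $\mathcal Jg=\int g(x)x\,d\mu^+$. This is a bounded operator from $L_2(\mu^+)$ to $\mathbb C^n$. If $B$ is represented by the function $a$, then $Bu=\mathcal J(af)$, where $f(x)=x^Tu$.

Replace $f$ by $f\mathbf 1_{\{|f|\le T'\}}$ in both factors. Since $2p<2+\varepsilon$, Hölder's inequality shows that the error on $\mathcal B\times\mathcal B$ is at most $o_{T'}(1)/(j\tau)$. The truncated expression is a bilinear form in $(a,a')$ on $L_2(\mu^+)$. Its $S_4$ norm is at most
$$\frac{CT'^2}{j}\,\|G'+G_{k+1}\|_{S_4}\le\frac{CT'^2j^{1/4}}{j\tau}.$$
Center the truncated forms conditionally and sum them from $k_0$, obtaining a stopped martingale $\mathcal N_k$. By (3.1) on dyadic ranges,
$$\mathbb E\max_k\tau_k^2\|\mathcal N_k\|_{S_4}^2\le CT'^4K^{-1/2}.$$

*Step 4: conclusion.* Since $\tau_k\sum_{l<k}(j_l\tau_l)^{-1}\le1$ and $p'\ge2$, Steps 2 and 3 give
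$$\kappa_k\le C\big(\delta+\kappa_*^p+e_*+K^{-1}+o_{T'}(1)+\tau_k\|\mathcal N_k\|_{S_4}\big).$$
As $p>1$, our choices make this smaller than $\kappa_*$ up to and including the stopping time. The exceptional probability tends to zero in the stated order of limits. By (3.7), also $e_k<e_*$. So the process does not stop, and $e_N\le2C_\delta K^{-\alpha}$. ∎

## 4. The eigenvectors

By subdividing $J$, we may assume that it lies inside a compact interval $J'$ in one of the discs constructed above. On a neighborhood of $J'$, the family $M(z)$ is regular and Lipschitz, uniformly in $n$.

Let $\psi_j$ be orthonormal eigenvectors of $S$. Let $A$ have rows $X_i^T/\sqrt N$, and put $\varphi_j=A\psi_j/\sqrt{\lambda_j}$ for $\lambda_j>0$. Set $\Gamma(z)=(AA^T-z)^{-1}$. For $E$ uniform on $J$ and fixed $\Lambda>0$, define
$$W=\{j:\ N|\lambda_j-E|\le\Lambda\}.$$
For nonnegative functions $Y_j$ of the sample, integration over $E$ gives
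$$\mathbb E\sum_{j\in W}Y_j\le\frac CN\,\mathbb E\sum_{\lambda_j\in J'}Y_j. \tag{4.1}$$

The goal of this section is the following Stein identity.

**Theorem 4.1 (Gaussian overlaps).** *Let $X$ be independent of $E$ and the sample. Put $\zeta=[M(E)](X)$ and $\sigma=\operatorname{Im}\zeta/\operatorname{Im}\langle M(E)\rangle$. For $\phi\in C_c(\mathbb C)$ and $R_0>0$,*
$$\sup_\theta\Big|\mathbb E_X\,\phi(\zeta)\big(\langle X,\theta\rangle-i\sigma|\theta|^2\big)e^{i\langle X,\theta\rangle}\Big|\longrightarrow0$$
*in probability. The supremum is over $\theta\in\operatorname{span}\{\psi_j:j\in W\}$ with $|\theta|\le R_0$.*

**Remark.** Deleting one sample affects neither Theorem 3.1 nor Lemma 3.3. So the results of this section also hold, with the same proofs, for $S^\circ=S-X_1X_1^T/N$.

### 4.1. Equidistribution

**Lemma 4.2 (Uniform integrability).** *The variables $Y=\sum_{j\in W}N\varphi_j(1)^2$ and $|W|$ are uniformly integrable. For every $\delta_n\to0$,*
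$$\omega_n:=\mathbb E\sum_{j\in W}\ \max_{|I|\le\delta_nN}\sum_{i\in I}\varphi_j(i)^2\longrightarrow0. \tag{4.2}$$

*Proof.* We have $\Gamma_{11}(z)=-1/\big(z(1+[G^\circ(z)](X_1))\big)$. For $x\in J'$, put
$$f_K(x)=\operatorname{Im}\Gamma_{11}(x+iK/N),\qquad f(x)=\ell_x(X_1)/x,$$
where $\ell_x$ corresponds to $M(x)$. The function $f$ is bounded. By Theorem 3.1, $f_K-f\to0$ in measure as $n\to\infty$ and then $K\to\infty$.

Both $\mathbb E\int_{J'}f_K$ and $\mathbb E\int_{J'}f$ tend to $\pi y\nu(J')$: the first by exchangeability, the second by (2.4). Since $f_K\ge0$, it follows that $\mathbb E\int_{J'}|f_K-f|\to0$.

Call $j$ heavy if $\lambda_j$ is within $\Lambda/N$ of $J$ and
$$\sum_{l:\,N|\lambda_l-\lambda_j|\le2\Lambda}N\varphi_l(1)^2>T .$$
If $Y>T$, then every $j\in W$ is heavy. For heavy $j$ and $K\ge2\Lambda$, we have $f_K\ge T/(5K)$ within distance $K/N$ of $\lambda_j$. The term of $f_K$ belonging to $j$ has integral at least $\varphi_j(1)^2$ over this interval. So, for $T\ge10K\|f\|_\infty$, (4.1) gives
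$$\mathbb E\,Y\mathbf 1_{\{Y>T\}}\le C\,\mathbb E\int_{J'}f_K\mathbf 1_{\{f_K\ge T/(5K)\}}\le C\,\mathbb E\int_{J'}|f_K-f| .$$
This proves the uniform integrability of $Y$.

By exchangeability, $|W|$ is the conditional expectation of $Y$ given $E$ and the spectrum. Finally, $\omega_n\le\delta_nT\,\mathbb E|W|+\mathbb E\,Y\mathbf 1_{\{Y>T\}}$. ∎

**Lemma 4.3 (Quantum ergodicity).** *Set*
$$\sigma_B(E)=\frac{\langle B\operatorname{Im}M(E)\rangle}{\langle\operatorname{Im}M(E)\rangle},\qquad a_*(E)=\frac{\int a\ell_E\,d\mu}{\int\ell_E\,d\mu}.$$
*Uniformly over deterministic real symmetric $\|B\|\le1$ and real functions $|a|\le1$,*
$$\mathbb E\sum_{j,l\in W}\big|\psi_j^TB\psi_l-\sigma_B(E)\delta_{jl}\big|^2\to0,\qquad \mathbb E\sum_{j\in W}\Big|\sum_ia(X_i)\varphi_j(i)^2-a_*(E)\Big|^2\to0 .$$

*Proof.* Cover $J$ by $O(1/\eta)$ intervals of small fixed length $\eta$. On the interval centered at $E_0$, replace $\sigma_B(E)$ by $\sigma_B(E_0)$. The total error is $O(\eta^2)$. Put $z=E_0+i\eta$ and $B_0=B-\sigma_B(E_0)I$. The contribution of this interval to the first sum is at most
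$$C\eta^2\,\mathbb E\langle(\operatorname{Im}G)B_0(\operatorname{Im}G)B_0\rangle=\frac{C\eta^2}2\operatorname{Re}\mathbb E\big(\langle GB_0\overline GB_0\rangle-\langle GB_0GB_0\rangle\big).$$
By Lemma 3.3 this is at most $C\eta^{1+1/p'}+o(1)$. Sum over the intervals, let $n\to\infty$, and then let $\eta\to0$.

For the second sum, argue in the same way with $\Gamma$ and $\operatorname{diag}(a_0(X_i))$, where $a_0=a-a_*(E_0)$. In the two normalized traces, the diagonal entries of $\Gamma$ contribute $O(1)$, because $\Gamma_{11}+r(X_1)/z\to0$ boundedly in probability.

For the other entries, two applications of (3.2) give
$$z\Gamma_{12}=R_1R_2\,X_1^TG^{\circ\circ}X_2/N .$$
Here $G^{\circ\circ}$ omits both vectors, the $R_i$ are bounded, and $R_i-r(X_i)\to0$ in probability. By (WR), $|X_1^TG^{\circ\circ}X_2|^2/N$ is bounded in $L_p$. Therefore, with tildes as in Lemma 3.3,
$$\frac1N\mathbb E\sum_{i\ne l}a_0(X_i)a_0(X_l)\Gamma_{il}\widetilde\Gamma_{il}=\frac1{z\widetilde z}\,\mathbb E\langle GB_{a_0r\widetilde r}\,\widetilde GB_{a_0r\widetilde r}\rangle+o(1).$$
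Since $\langle B_{a_0|r|^2}\operatorname{Im}M(z)\rangle=\int a_0\ell_z\,d\mu=O(\eta)$, Lemma 3.3 applies again. ∎

### 4.2. Sets of subexponential size

**Lemma 4.4 (Delocalization).** *Let $\mathcal V$ be a deterministic subset of the unit ball of $\mathbb R^n$ with $|\mathcal V|=e^{o(n)}$. Then $\max_{j\in W}\max_{w\in\mathcal V}|\langle w,\psi_j\rangle|\to0$ in probability.*

We use the following consequence of [23, Theorem 1]. If a centered vector satisfies (WR), has covariance at least $cI$, and has squared norm at most $Tn$ with $T\ge1$, then its sample covariance matrix from at least $2n$ samples has norm at most $CT$ with probability at least $1-1/n$.

*Proof.* Choose $\delta_n\to0$ with $\delta_n^2N/(1+\log|\mathcal V|)\to\infty$. Choose $T_n\to\infty$ so slowly that $T_n(\omega_n+\delta_n^{1/p'})\to0$. Put
$$\widehat X_i=X_i\mathbf 1_{\{t(X_i)\le T_n\}},\qquad \widehat S_I=\frac1N\sum_{i\in I}\widehat X_i\widehat X_i^T,$$
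and let $\widehat S$ be the full sum. By (2.2), $\mathbb E\widehat X_1\widehat X_1^T\succeq cI$. Insert random signs, and add samples if necessary. The quoted theorem then gives $\|\widehat S\|\le CT_n$ with probability tending to one.

Fix $z=E_0+i\eta$ with $E_0\in J$ and $\eta$ small. Fix $w\in\mathcal V$ and put $u=(\widehat S-z)^{-1}w$. By Lemma 3.3, $\mathbb E|u|^2\le C/\eta$. By (3.2), (3.3) and (WR), $\mathbb E|\widehat X_i^Tu|^{2p}\le C_\eta$. So, with probability at least $1/2$, we have $|u|^2\le C/\eta$ and, for all $|I|\le\delta_nN$,
$$|\widehat S_Iu|^2\le\frac{\|\widehat S\|}N\sum_{i\in I}|\widehat X_i^Tu|^2\le C_\eta T_n\delta_n^{1/p'}=o(1).$$
Since $(\widehat S_{I^c}-z)u=w-\widehat S_Iu$, on this event all these sets $I$ satisfy
$$|(\widehat S_{I^c}-z)^{-1}w|^2\le C/\eta. \tag{4.3}$$

By concentration for the Hamming distance, with probability at least $1-2e^{-\delta_n^2N/2}$ the sample can be moved into this event by changing at most $\delta_nN$ vectors. Then (4.3) holds for the original sample, with $I$ the set of changed indices. Take a union bound. With probability tending to one, every $w\in\mathcal V$ has such a set $I$, at every point $E_0$ of a finite $\eta$-net of $J$.

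Let $E_0$ be the net point nearest to $E$, and let $j\in W$. By (4.3),
$$|\langle w,\psi_j\rangle|^2\le\frac C\eta\,|(\widehat S_{I^c}-z)\psi_j|^2\le\frac C\eta\Big(\eta^2+|\widehat S_I\psi_j|^2+|(S-\widehat S)\psi_j|^2\Big).$$
We have $|\widehat S_I\psi_j|^2\le CT_n\sum_{i\in I}\varphi_j(i)^2$, which tends to zero in probability, uniformly in $I$ and $j\in W$, by (4.2). Orthonormality of the $\varphi_j$ gives
$$\sum_{\lambda_j>0}\lambda_j^{-1}|(S-\widehat S)\psi_j|^2\le\operatorname{tr}(S-\widehat S).$$
The right side has mean $o(N)$, so the last term also tends to zero, by (4.1). Let $\eta\to0$. ∎

Take partitions from Lemma 3.4 with accuracy tending to zero slowly. We require that the number $m_n$ of cells be at most $\log n$, and that $m_n^2$ times the first error in Lemma 4.3 tend to zero. Put $\chi_\theta(x)=e^{i\langle x,\theta\rangle}$ and
$$V_a(\theta)=\mathbb E\,(a\chi_\theta)(X)\,X-iB_{\Pi(a\chi_\theta)}\theta .$$
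For $|a|\le1$ we have $|V_a(\theta)|\le C(1+|\theta|)$.

**Lemma 4.5 (Entropy of the Stein error).** *Fix $T,R_0,\delta>0$. If $|a|\le1$ and $a$ vanishes on $\{t>T\}$, then $\{V_a(\theta):|\theta|\le R_0\}$ has a $\delta$-net of size $e^{o(n)}$.*

*Proof.* Fix $\tau>0$. Let $g$ be centered Gaussian with covariance $\tau^2I/N$, and put $b=ae^{\tau^2t/2}$, a bounded function. We claim that, uniformly in $|\theta|\le R_0$,
$$\mathbb E_g|V_b(\theta+g)-V_a(\theta)|^2\to0. \tag{4.4}$$

We have $\mathbb E_g\chi_g=e^{-\tau^2t/2}$ and $\mathbb E_g\,\chi_g(x)g=i\tau^2N^{-1}e^{-\tau^2t(x)/2}x$. Summing over the cells $\mathcal C$,
$$\mathbb E_gV_b(\theta+g)-V_a(\theta)=\frac{\tau^2}N\sum_{\mathcal C}B_{\mathbf 1_{\mathcal C}}\,\mathbb E[a\chi_\theta X\mid\mathcal C]=O(m_n/\sqrt N).$$
The Jacobian of $V_b$ at $\theta$ is
$$iB_{b\chi_\theta-\Pi(b\chi_\theta)}+\sum_{\mathcal C}B_{\mathbf 1_{\mathcal C}}\theta\ \mathbb E[b\chi_\theta X^T\mid\mathcal C].$$
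The first term has $S_2$ norm $o(\sqrt N)$. Each summand in the second has $S_2$ norm at most
$$C|\theta|\,\mu(\mathcal C)^{1/p'}\min\big(\mu(\mathcal C)^{-1/2},\sqrt N\big)\le C|\theta|N^{1/2-1/p'} .$$
The Gaussian Poincaré inequality now proves (4.4).

Suppose that $V_a(\theta_1),\dots,V_a(\theta_m)$ are $\delta$-separated. The sets
$$\mathcal A_l=\{u:\ |V_b(u)-V_a(\theta_l)|<\delta/2\}$$
are disjoint. By (4.4), and Cauchy–Schwarz for the density of a shifted Gaussian,
$$\tfrac14\le\mathbb P\{\theta_l+g\in\mathcal A_l\}^2\le e^{NR_0^2/\tau^2}\,\mathbb P\{g\in\mathcal A_l\}.$$
Thus $m\le4e^{NR_0^2/\tau^2}$ for large $n$. Since $\tau$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 4.1.* We may assume $|\phi|\le1$. The functions $\phi([M(E)])$ vanish outside a set $\{t\le T\}$ and depend on $E$ uniformly continuously in the supremum norm. So it suffices to prove the claim with $\phi(\zeta)$ replaced by $a(X)$, for a deterministic $a$ as in Lemma 4.5.

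Apply Lemma 4.4 to the real and imaginary parts of the nets from Lemma 4.5. This gives $\sup_\theta|\theta^TV_a(\theta)|\to0$ in probability.

Next apply Lemma 4.3 to each $B_{\mathbf 1_{\mathcal C}}$. Uniformly over $|f|\le1$ and the admissible $\theta$,
$$\theta^TB_{\Pi f}\theta=|\theta|^2\sigma_{B_{\Pi f}}(E)+o(1)=|\theta|^2\sigma_{B_f}(E)+o(1)$$
in probability. The second equality uses Lemma 3.4. Since $\sigma_{B_f}(E)=\mathbb E_X\,\sigma f(X)$, the choice $f=a\chi_\theta$ completes the proof. ∎

## 5. The local statistics

A Nevanlinna function is an analytic function on the upper half-plane with nonnegative imaginary part. We extend it by $f(\bar w)=\overline{f(w)}$. By *its measure* we mean the measure in its Herglotz representation. Locally uniform convergence of such functions implies vague convergence of their measures.

We use the case $\beta=1$ of [7, Theorem 1.5].

**Theorem 5.1 (Bourgade–Huang).** *Let $s$ be a random Nevanlinna function whose measure is a locally finite sum of unit point masses, and whose values have moments of all orders. Suppose that for all $m\ge0$ and all nonreal $w,w_1,\dots,w_m$,*
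$$\mathbb E\Big[\big(s(w)^2+1+s'(w)\big)\prod_as(w_a)+2\sum_a\partial_{w_a}\frac{s(w)-s(w_a)}{w-w_a}\prod_{b\ne a}s(w_b)\Big]=0 .$$
*Then its measure is the $\mathrm{Sine}_1$ process, dilated to have intensity $1/\pi$.*

### 5.1. The last update

Consider the Nevanlinna functions
$$s_n(w)=\langle G^\circ(E+w/N)\rangle,\qquad s_n^+(w)=\langle G(E+w/N)\rangle,\qquad Q_n(w)=[G^\circ(E+w/N)](X_1),$$
and put $\zeta_n=[M(E)](X_1)$. Nevanlinna functions bounded at one point form a compact family. So Theorem 3.1 gives tightness.

Let $(E,\zeta,s,s^+,Q)$ be any subsequential limit in distribution. Write $q=q(E)$ and $\sigma=\operatorname{Im}\zeta/\operatorname{Im}q$. By (3.2) and Theorem 3.1,
$$s^+=s-\frac{Q'}{1+Q},\qquad s(iK),\ s^+(iK)\to q,\qquad Q(iK)\to\zeta, \tag{5.1}$$
in probability as $K\to\infty$. In particular, the Herglotz representations have no linear terms.

The measure of $s$ is a counting measure $\sum_l\delta_{x_l}$, which is infinite because $\operatorname{Im}q>0$. The measure $\Xi$ of $s^+$ is the limit of $\sum_j\delta_{N(\lambda_j-E)}$.

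Since $s_n^+$ is a symmetric function of the sample, the law of large numbers shows that $s^+$ and $\zeta$ are independent given $E$. By (2.2) and (2.5), $\mathbb P\{\sigma>0\mid E\}\ge c$.

**Lemma 5.2 (The limiting update).** *Condition on $(E,\zeta)$ with $\sigma>0$, and define the real number $h=(1+\zeta)/\sigma-q$. There are independent standard normal variables $g_l$, independent of $s$, such that*
$$\frac{1+Q(w)}\sigma=h+\widehat Q(w),\qquad \widehat Q(w)=s(w)+\sum_l\frac{g_l^2-1}{x_l-w}. \tag{5.2}$$
*Moreover, if $R=1/(h+\widehat Q)$, then the measure of $-R$ has conditional mean $\Xi/|h+q|^2$ given $s^+$.*

*Proof.* Label the eigenpairs of $S^\circ$ by integers, starting from $E$. In the passage to the limit, include their rescaled positions and the overlaps $\xi_l=\langle X_1,\psi_l^\circ\rangle$, which are bounded in $L_2$.

Take finitely many $\xi_l$ whose limiting positions are finite. By Theorem 4.1 for $S^\circ$, their characteristic function $\Phi$, conditional on $(E,\zeta,s)$ and the positions, satisfies
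$$\theta\cdot\nabla\Phi(\theta)=-\sigma|\theta|^2\Phi(\theta).$$
So $\xi_l=\sqrt\sigma g_l$, and the measure of $Q$ is $\sigma\sum_lg_l^2\delta_{x_l}$.

The series in (5.2) converges almost surely, locally uniformly off the real line. Its conditional variance at $iK$ is $2\operatorname{Im}s(iK)/K$, so $\widehat Q(iK)\to q$ in probability. The functions $Q$ and $\sigma\widehat Q$ have the same imaginary part and hence differ by a real constant. Formula (5.1) identifies this constant and proves (5.2).

The function $\Gamma_{11}(E+w/N)$ converges to $-R(w)/(\sigma E)$, and its measure is $\sum_jN\varphi_j(1)^2\delta_{N(\lambda_j-E)}$. Let $\Psi$ be a bounded continuous function of $(E,s_n^+)$, let $f\in C_c(\mathbb R)$, and put $a=\phi([M(E)])$ with $\phi\in C_c(\mathbb C)$. By exchangeability,
$$\mathbb E\,\Psi\,a(X_1)\sum_jN\varphi_j(1)^2f(N(\lambda_j-E))=\mathbb E\,\Psi\sum_jf(N(\lambda_j-E))\sum_ia(X_i)\varphi_j(i)^2 .$$
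By Lemma 4.3 and uniform continuity in $E$, we may replace the inner sum by $a_*(E)$. Lemma 4.2 lets us pass to the limit.

By (2.4), $\int\ell_E\,d\mu\to E\operatorname{Im}q$. Using the conditional independence of $s^+$ and $\zeta$, we find that the measure of $-R/(\sigma E)$ has conditional mean
$$\frac{\operatorname{Im}\zeta}{|1+\zeta|^2\,E\operatorname{Im}q}\ \Xi .$$
Multiplying by $\sigma E$ gives the claim. ∎

### 5.2. The loop equations

We keep the conditioning of Lemma 5.2. Below, $K\to\infty$ along a sequence for which the limits at $iK$ hold almost surely. Let $F$ be a smooth function of finitely many values of $s^+$, and define
$$\mathcal D^fF=\sum_a\frac{\partial F}{\partial s^+(w_a)}\ \partial_{w_a}\frac{f(w)-f(w_a)}{w-w_a}.$$
The derivatives of $F$ are Wirtinger derivatives, and the sum includes the conjugate points.

**Lemma 5.3 (Loop equations).** *If $F$ has compact support and $s^+(w)$ is among its arguments, then*
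$$\mathbb E\Big[\Big((s^+(w)-q)(s^+(w)-\bar q)+(s^+)'(w)\Big)F+2\mathcal D^{s^+}F\Big]=0. \tag{5.3}$$

*Proof.* Let $\mathsf D=\sum_l(x_l-w)^{-1}g_l\partial_{g_l}$. Gaussian integration by parts gives
$$\mathbb E\big[(\widehat Q(w)-s(w))R(w)F-\mathsf D(R(w)F)\ \big|\ s\big]=0 .$$
To justify the infinite sum, note that $s$ has infinitely many poles. So $\operatorname{Im}\widehat Q(i)=\sum_l g_l^2/(1+x_l^2)$ and its reciprocal have conditional moments of all orders. By Harnack's inequality, a polynomial in these two variables dominates $R(w)F$ and the series $\mathsf D(R(w)F)$.

We have $\mathsf D\widehat Q(w')=2(\widehat Q(w)-\widehat Q(w'))/(w-w')$ and $s^+=s-\widehat Q'R$. Hence
$$\mathsf DR(w)=2R'(w),\qquad R(w)\,\mathsf DF=2\mathcal D^RF,\qquad (\widehat Q-s)R=1-(h+s^+)R+R' .$$
Therefore
$$\mathbb E\Big[\big(1-(h+s^+(w))R(w)-R'(w)\big)F-2\mathcal D^RF\ \Big|\ s\Big]=0. \tag{5.4}$$
Put
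$$R_*(w)=\frac{h+2\operatorname{Re}q-s^+(w)}{|h+q|^2},\qquad Z=R-R_* .$$
If $R$ is replaced by $R_*$, the expression in (5.4) becomes $|h+q|^{-2}$ times the expression in (5.3). It remains to justify this replacement under the expectation.

By Lemma 5.2, differences and derivatives of $Z$ have conditional mean zero given $s^+$. Their conditional first absolute moments are at most a constant times $|\operatorname{Im}s^+(w)|$. So only one value of $Z$ has to be controlled.

Let $\Omega_K=\{|s^+(iK)-q|\le\operatorname{Im}q/2\}$. Since $|s(iK)-s^+(iK)|\le1/K$, on $\Omega_K$ and for large $K$ we have
$$\operatorname{Im}\widehat Q(iK)=\sum_lc_lg_l^2,\qquad 0\le c_l\le1/K,\qquad \sum_lc_l\ge\operatorname{Im}q/4 .$$
For such coefficients,
$$\mathbb E_g\Big(\sum_lc_lg_l^2\Big)^{-2}=\int_0^\infty u\prod_l(1+2uc_l)^{-1/2}du\le\int_0^\infty u\,(1+2u/K)^{-K\operatorname{Im}q/8}\,du\le C .$$
Thus $Z(iK)\mathbf 1_{\Omega_K}$ is bounded in $L_2$. It tends to zero almost surely, and hence in $L_1$.

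Apply (5.4) to $F\chi(s^+(iK))$, where $\chi$ is a smooth cutoff that equals one near $q$ and restricts to $\Omega_K$. All terms are now integrable. After taking expectations, replacing $R$ by $R_*$ costs only
$$\mathbb E\big[F\chi\,(h+s^+(w))\,Z(iK)\big]\to0 .$$
The terms containing derivatives of $\chi$ are $O(K^{-2})$, and $\chi(s^+(iK))\to1$. This proves (5.3). ∎

*Proof of Theorem 1.1(ii).* Fix $w$ and write $\xi=s^+(w)$. The derivative $(s^+)'(w)$ and the coefficients of $\mathcal D^{s^+}$ are at most $C|\xi|$ in modulus. By a cutoff and dominated convergence, (5.3) applies to $F=\bar\xi^{\,2}Y$, where
$$Y=(1+|\xi|^2)^m(1+\delta|\xi|^2)^{-m-3},\qquad 0<\delta\le1 .$$
Since $|\nabla F|\le C_m(1+|\xi|)Y$, we obtain
$$\mathbb E|\xi|^4Y\le C_{m,w}\,\mathbb E(1+|\xi|^3)Y .$$
Hence $\mathbb E|\xi|^4Y$ is bounded uniformly in $\delta$. Letting $\delta\to0$ shows that all moments of $\xi$ are finite. So (5.3) extends to polynomial $F$.

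The function
$$w\mapsto\frac{s^+(w/\operatorname{Im}q)-\operatorname{Re}q}{\operatorname{Im}q}$$
therefore satisfies the hypotheses of Theorem 5.1. Consequently $\Xi$ is the $\mathrm{Sine}_1$ process with intensity $\operatorname{Im}q/\pi=y\rho(E)$.

This holds conditionally on $(E,\zeta)$ with $\sigma>0$. Since $s^+$ is independent of $\zeta$ given $E$, it holds conditionally on $E$ alone. The subsequential limit was arbitrary, and $n/N\to y$, so the theorem follows. ∎

*Proof of Corollary 1.2.* Condition on any events that are determined by the sample and have probabilities bounded below. Every limit law of the local process is then absolutely continuous with respect to $\mathrm{Sine}_1$. It is also translation invariant, because shifting $E$ by $u/(n\rho(E))$ changes its law by $O(1/n)$ in total variation. As $\mathrm{Sine}_1$ is ergodic, the limit is $\mathrm{Sine}_1$. Thus energy averages of bounded continuous functionals converge in probability.

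By the uniform integrability in Lemma 4.2, the same holds for the functional
$$\sum_jf(x_j)\,O(x_{j+1}-x_j,\dots,x_{j+m}-x_{j+m-1}),$$
where $f$ and $O$ are continuous with compact support and $\int f=1$. Integrating over $E$ gives the sum in the first assertion with weights $1/(n|J|\rho(\lambda_j))$, up to $o(1)$. Subdividing $J$ removes the factor $1/\rho$.

By (3.6), the proportion of eigenvalues in $J$ tends to $\nu(J)$ in probability. The limiting gap law has total mass one, so the conclusion extends to bounded continuous $O$.

For the second assertion, pass to a subsequence along which $\nu$ exists. Exhaust $\mathcal U\cap(a,\infty)$ by compact intervals, and apply the first assertion with $m=2$. The factors $n\rho(\lambda_j)$ cancel in the ratio, and $\mathsf g_1+\mathsf g_2>0$ almost surely. ∎
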